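\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\HK}{\mathcal H_K}
\newcommand{\HD}{\mathcal H_{K,D}}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Kernel-based $L_2$-Boosting with Structure Constraints:\\
An Elementary Proof of the Fast Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-based re-scaled boosting with truncation (KReBooT) is a regression algorithm
of Wang, Guo and Lin. Their main theorem gives it the learning rate
$m^{-1/(1+s)}\log^2(k+1)$, where $m$ is the sample size, $k$ is the number of
iterations and $s$ describes the eigenvalue decay of the kernel. Their proof uses
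entropy numbers, Rademacher averages, peeling and Talagrand's inequality. We give a
short proof that needs none of these tools. Its only probabilistic step is one
application of Markov's inequality to a sum of independent vectors. On the resulting
event, empirical and population inner products are close, and every statistical
estimate in the proof follows from this fact in a few lines. The conclusion is
slightly stronger than the original: it holds for all iterations simultaneously,
puts no restriction on the confidence level $\delta$, and has $\log^2(2/\delta)$ in
place of $\log^4(18/\delta)$.
\end{abstract}

\noindent{\bf Keywords:} Learning theory, kernel methods, boosting, effective
dimension, method of moments

\section{Introduction}

Kernel methods for regression are usually analyzed in one of two ways. When the
estimator has a closed form, as in kernel ridge regression, one compares the integral
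operator of the kernel with its empirical version
\citep{Caponnetto2007,Smale2007,Lin2017}. When one knows only that the estimator has
small empirical risk and moderate norm, one turns to empirical process theory
\citep{Steinwart2009,Mendelson2010,Koltchinskii2010}. Recently, \citet{Scholpple2026}
extended the second approach, with entropy numbers as the measure of capacity, to a
large class of algorithms that control their norms implicitly.

Greedy variants of $L_2$-Boosting \citep{Buhlmann2003} have no closed form. One of
them is KReBooT, which \citet{WGL2020} built from the {\it truncation} of
\citet{ZhangYu2005} and the {\it re-scaling} of \citet{Wang2019}. Their main theorem
states that KReBooT learns at a fast rate, and that further iterations cost only a
logarithmic factor. The proof draws on both approaches. It passes through fifteen
lemmas, three propositions and an oracle inequality. Seven of the lemmas are quoted
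from the literature: an operator concentration bound, Bernstein's inequality, two
comparison results for entropy numbers, an entropy bound for Rademacher averages,
symmetrization and Talagrand's inequality. The journal version \citep{WGL2025} also
relies on a variant of Talagrand's inequality. All statements and counts cited here
refer to the arXiv version.

In this paper we show that the empirical process theory can be removed altogether.
The argument rests on one inequality, (\ref{eq:key}) below, which compares the
empirical and population inner products of two functions. It serves two purposes.
First, the difference of two square losses is a product,
\[
   (f-y)^2-(h-y)^2=(f-h)(f+h-2y),
\]
so the whole sample error is one instance of the inequality. Both $f$ and $h$ may
depend on the data, and no localization is needed. Second, two further instances
show that the weak learners span a good approximation $h$ of the regression function
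with bounded $\ell_1$ norm. The inequality itself is proved by expanding an even
moment and counting terms. Apart from basic Hilbert space theory, we use no result
without proof.

Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:num} states its
numerical convergence rate. Section \ref{sec:learn} states the learning rate and
compares the argument with earlier work. The proofs are in Section \ref{sec:proofs}.

\section{KReBooT and Its Structure Constraint}\label{sec:alg}

Let $\mathcal X$ be a compact space, $M>0$ and $\mathcal Z=\mathcal X\times[-M,M]$.
The data are $D=\{z_i\}_{i=1}^m$ with $z_i=(x_i,y_i)\in\mathcal Z$. We regard
functions on $\mathcal X$ as functions on $\mathcal Z$, and write $y$ for the second
coordinate function. Put $\ip uv_m:=\frac1m\sum_{i=1}^mu(z_i)v(z_i)$ and
$\|u\|_m^2:=\ip uu_m$.

Let $K$ be a Mercer kernel on $\mathcal X$ with reproducing kernel Hilbert space
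$(\HK,\|\cdot\|_K)$, and let $K_x:=K(\cdot,x)$. As in \citet{WGL2020}, we assume
throughout that $\sup_xK(x,x)\le1$. The weak learners form the set
$S:=\{K_{x_1},\dots,K_{x_m}\}$, whose span is $\HD$. For $f\in\HD$, let
$\|f\|_{\ell_1}$ be the least value of $\sum_i|a_i|$ over all representations
$f=\sum_ia_iK_{x_i}$. Since $\|K_x\|_K\le1$,
\begin{equation}\label{eq:norms}
   \|f\|_\infty\le\|f\|_K\quad(f\in\HK),\qquad
   \|f\|_K\le\|f\|_{\ell_1}\quad(f\in\HD).
\end{equation}

Fix numbers $\alpha_k\in(0,1)$ and $0=l_0\le l_1\le l_2\le\cdots$. Beginning with
$f_{D,0}=0$, the $k$-th iteration of KReBooT has two steps, in which ties may be
broken arbitrarily.

\smallskip\noindent{\it Step 1 (Greedy selection).} Choose
$g_k^*\in\arg\max_{g\in S}|\ip{y-f_{D,k-1}}{g}_m|$.

\smallskip\noindent{\it Step 2 (Re-scaled and truncated line search).} Set
$f_{D,k}:=(1-\alpha_k)f_{D,k-1}+\beta_k^*g_k^*$, where
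\[
   \beta_k^*\in\arg\min_{|\beta|\le\alpha_kl_k}
   \|y-(1-\alpha_k)f_{D,k-1}-\beta g_k^*\|_m^2 .
\]

The first bound in the next lemma is the structure constraint of \citet{WGL2020}.

\begin{lemma}\label{lem:structure}
For every $k\ge0$, we have $\|f_{D,k}\|_{\ell_1}\le l_k$ and $\|y-f_{D,k}\|_m\le M$.
\end{lemma}

\begin{proof}
Both bounds hold for $k=0$. If they hold for $k-1$, then
$\|f_{D,k}\|_{\ell_1}\le(1-\alpha_k)l_{k-1}+\alpha_kl_k\le l_k$. As $\beta=0$ is
allowed in Step 2, also
$\|y-f_{D,k}\|_m\le(1-\alpha_k)\|y-f_{D,k-1}\|_m+\alpha_k\|y\|_m\le M$.
\end{proof}

\section{Numerical Convergence of KReBooT}\label{sec:num}

Write $\cE_D(f):=\|y-f\|_m^2$ for the empirical risk. Besides Lemma
\ref{lem:structure}, we need only one property of the algorithm: its empirical risk
competes with that of any function of bounded $\ell_1$ norm.

\begin{theorem}\label{thm:num}
Let $\alpha_k=\frac2{k+2}$. If $h\in\HD$ and $\|h\|_{\ell_1}\le b\le l_{k^*}$ for
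some number $b$ and some integer $k^*\ge1$, then
\[
   \cE_D(f_{D,k})-\cE_D(h)\le\frac{4k^*(M+b)^2}{k+2},\qquad\forall k\ge0 .
\]
\end{theorem}

With $b=l_{k^*}$, this is the numerical rate of \citet[Section 3]{WGL2020} with a
smaller constant. They derive it from a one-step recursion and a separate lemma on
real sequences. We use essentially the same recursion, and finish with the induction
that is standard for the Frank--Wolfe method \citep{Frank1956,Jaggi2013} and for
relaxed greedy algorithms \citep{Jones1992,Barron2008}.

\section{Learning Rate Analysis}\label{sec:learn}

From now on, $z_1,\dots,z_m$ are independent with common law $\rho$, whose marginal
on $\mathcal X$ is $\rho_X$. Put $\ip uv_\rho:=\int uv\,d\rho$ and
$\|u\|_\rho^2:=\ip uu_\rho$. The generalization error $\cE(f):=\|y-f\|_\rho^2$ and
the regression function $f_\rho(x):=E[y\,|\,x]$ satisfy
\begin{equation}\label{eq:excess}
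   \cE(f)-\cE(f_\rho)=\|f-f_\rho\|_\rho^2 .
\end{equation}
The integral operator $L_Ku:=\int K_xu(x)\,d\rho_X(x)$ maps $L^2_{\rho_X}$ into
$\HK$, and the reproducing property gives
\begin{equation}\label{eq:LK}
   \ip{L_Ku}{v}_K=\ip uv_\rho,\qquad u\in L^2_{\rho_X},\ v\in\HK .
\end{equation}
It is compact and positive on both $L^2_{\rho_X}$ and $\HK$, with the same nonzero
eigenvalues $\mu_1\ge\mu_2\ge\cdots$. We make the two assumptions of
\citet{WGL2020}, on regularity and on capacity.

\begin{assumption}\label{ass:reg}
$f_\rho=L_Kh_\rho$ for some $h_\rho\in L^2_{\rho_X}$. We write $B:=\|h_\rho\|_\rho$.
\end{assumption}

\begin{assumption}\label{ass:cap}
There are $c>0$ and $0<s<1$ such that $\mu_j\le cj^{-1/s}$ for all $j$.
\end{assumption}

The second assumption enters only through the effective dimension
\citep{Zhang2005,Caponnetto2007}. For $\lambda>0$, it gives
\begin{equation}\label{eq:N}
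   \mathcal N(\lambda):=\sum_j\frac{\mu_j}{\mu_j+\lambda}
   \le\int_0^\infty\min\Big\{1,\frac{c\tau^{-1/s}}{\lambda}\Big\}\,d\tau
   =\frac{c^s}{1-s}\,\lambda^{-s}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\alpha_k=\frac2{k+2}$ and $l_k=c_0\log(k+1)$ with $c_0>0$, and let Assumptions
\ref{ass:reg} and \ref{ass:cap} hold. For every $m\ge1$ and $0<\delta<1$, with
confidence at least $1-\delta$,
\begin{equation}\label{eq:main}
   \cE(f_{D,k})-\cE(f_\rho)\le
   C\Big(\frac1k+\log^2(k+1)\,m^{-\frac1{1+s}}\log^2\frac2\delta\Big),
   \qquad\forall k\ge1,
\end{equation}
where $C$ depends only on $M$, $B$, $c_0$, $c$ and $s$. In particular, for any
$c_1>0$, on the same event,
\begin{equation}\label{eq:orig}
   \cE(f_{D,k})-\cE(f_\rho)\le C'\log^2(k+1)\,m^{-\frac1{1+s}}\log^4\frac{18}\delta,
   \qquad\forall k\ge c_1m^{\frac1{1+s}},
\end{equation}
where $C'$ depends only on $C$ and $c_1$.
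\end{theorem}

The bound (\ref{eq:orig}) is the main theorem of \citet[Section 4]{WGL2020}. There
it is stated for each $k$ separately and under the extra condition
$m^{-1/(1+s)}\log^2(6/\delta)\le1$. Since our event does not depend on $k$, Theorem
\ref{thm:main} also covers stopping times chosen from the data. Explicit constants
are given in (\ref{eq:explicit}).

Several ingredients of the proof are known. The comparison function $h$ is the one
used by \citet{WGL2020}. The inequality (\ref{eq:key}) is a bilinear form of the
operator and noise bounds from the analysis of kernel ridge regression
\citep{Caponnetto2007,Lin2017}, and the weights $(\mu_j+\lambda)^{-1/2}$ in its
proof come from that work. Those bounds are usually deduced from the Bernstein
inequality in Hilbert space \citep{Pinelis1986}. A weak form of it suffices here, and
we prove that form by the classical method of moments.

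Our contribution is the observation that (\ref{eq:key}) does all the statistical work
for KReBooT. \citet{WGL2020} quote an operator bound that corresponds to the case
$t=0$ of (\ref{eq:key}), but use it only to estimate the risk of $h$. They bound
$\|h\|_{\ell_1}$ by a second concentration inequality, and two sample errors by an
oracle inequality built on a third. Below, all of these estimates are deterministic
consequences of (\ref{eq:key}).

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:num}}

Put $A_k:=\cE_D(f_{D,k})-\cE_D(h)$. Let $k\ge k^*$ and $r:=y-f_{D,k-1}$. By Step 1,
one of the two functions $w=\pm bg_k^*$ satisfies
$\ip rw_m=b\max_{g\in S}|\ip rg_m|\ge\ip rh_m$. For this $w$,
\[
   2\ip r{y-w}_m\le2\ip r{y-h}_m\le\|r\|_m^2+\cE_D(h),\qquad\|y-w\|_m\le M+b .
\]
Since $\beta=\pm\alpha_kb$ is allowed in Step 2, expanding the square gives
\[
   \cE_D(f_{D,k})\le\|(1-\alpha_k)r+\alpha_k(y-w)\|_m^2
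   \le(1-\alpha_k)\|r\|_m^2+\alpha_k\cE_D(h)+\alpha_k^2(M+b)^2 .
\]
That is,
\begin{equation}\label{eq:rec}
   A_k\le(1-\alpha_k)A_{k-1}+\alpha_k^2(M+b)^2,\qquad k\ge k^* .
\end{equation}
Let $Q:=4k^*(M+b)^2$. For $0\le k<k^*$, Lemma \ref{lem:structure} gives
$A_k\le M^2\le Q/(k+2)$. For $k\ge k^*$, induction and (\ref{eq:rec}) give
\[
   A_k\le\frac k{k+2}\cdot\frac Q{k+1}+\frac Q{(k+2)^2}\le\frac Q{k+2}.
\]
This proves Theorem \ref{thm:num}.\qed

\begin{remark}
The convergence theorem of \citet[Section 3]{WGL2020}, which is not needed below,
also follows from (\ref{eq:rec}), since that recursion holds for any
$\alpha_k\in(0,1)$. Suppose $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Note that
$\|\cdot\|_m$ is a norm on $\HD$, because $\|f\|_K^2=\sum_ia_if(x_i)$ for
$f=\sum_ia_iK_{x_i}$. Let $h$ minimize $\cE_D$ over $\HD$ if $l_k\to\infty$, and over
$\{f:\|f\|_{\ell_1}\le L\}$ if $l_k=L$ for $k\ge1$. Each set is convex and contains
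the iterates, so $\|f_{D,k}-h\|_m^2\le A_k$. For any $\eta>0$ and all large $k$,
(\ref{eq:rec}) gives $(A_k-\eta)_+\le(1-\alpha_k)(A_{k-1}-\eta)_+$. Hence $A_k\to0$
and $f_{D,k}\to h$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

For $\lambda>0$ and $u\in\HK$, define
$\|u\|_\lambda^2:=\|u\|_\rho^2+\lambda\|u\|_K^2$. The following inequality is proved
in Section \ref{sec:key}.

\begin{theorem}\label{thm:key}
Let $p\ge2$ be an even integer, and let $\lambda>0$ satisfy
$m\lambda\ge8p^2\max\{1,\mathcal N(\lambda)\}$. With confidence at least $1-2^{-p}$,
\begin{equation}\label{eq:key}
   \big|\ip u{v+ty}_m-\ip u{v+ty}_\rho\big|
   \le\sqrt\lambda\,\|u\|_\lambda\big(\|v\|_K+M|t|\big),
   \qquad\forall u,v\in\HK,\ t\in\mathbb R .
\end{equation}
\end{theorem}

Let $p$ be the least positive even integer with $2^{-p}\le\delta$, so that
$p\le\log_2(4/\delta)\le3\log(2/\delta)$. Put
\[
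   c_s:=\max\Big\{1,\frac{c^s}{1-s}\Big\},\qquad
   \lambda:=8c_sp^2m^{-\frac1{1+s}} .
\]
As $\lambda\ge m^{-1/(1+s)}$, (\ref{eq:N}) gives
$\max\{1,\mathcal N(\lambda)\}\le c_sm^{s/(1+s)}=m\lambda/(8p^2)$. Thus
(\ref{eq:key}) holds with confidence at least $1-\delta$. Fix a sample for which it
holds. The rest of the argument is deterministic.

\subsubsection{Error decomposition and approximation error estimate}

By Assumption \ref{ass:reg}, $f_\rho\in\HK$. Define
\[
   g:=(L_K+\lambda I)^{-1}f_\rho\in\HK,\qquad
   h:=\frac1m\sum_{i=1}^mg(x_i)K_{x_i}\in\HD .
\]
Let $k\ge1$, $f:=f_{D,k}$ and $\varepsilon:=\|f-f_\rho\|_\rho$. From
(\ref{eq:excess}) and $(f-y)^2-(h-y)^2=(f-h)(f+h-2y)$, we get
\begin{equation}\label{eq:decomp}
   \varepsilon^2=\|h-f_\rho\|_\rho^2+\big[\cE_D(f)-\cE_D(h)\big]+\mathcal S,
\end{equation}
where
\[
   \mathcal S:=\ip{f-h}{f+h-2y}_\rho-\ip{f-h}{f+h-2y}_m .
\]
We call the three terms in (\ref{eq:decomp}) the approximation, hypothesis and sample
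errors.

By (\ref{eq:LK}) and $L_Kh_\rho=f_\rho=L_Kg+\lambda g$,
\begin{equation}\label{eq:g}
   \ip{h_\rho}v_\rho=\ip{f_\rho}v_K=\ip gv_\rho+\lambda\ip gv_K,
   \qquad\forall v\in\HK .
\end{equation}
Taking $v=g$ gives $\|g\|_\lambda^2=\ip{h_\rho}g_\rho\le B\|g\|_\lambda$, and hence
\begin{equation}\label{eq:gnorm}
   \max\big\{\|g\|_\rho,\sqrt\lambda\|g\|_K\big\}\le\|g\|_\lambda\le B .
\end{equation}
For $v\in\HK$ we have $\ip hv_K=\ip gv_m$. So (\ref{eq:g}), then (\ref{eq:key}) with
$u=g$ and $t=0$, and (\ref{eq:gnorm}) yield
\[
   \ip{h-f_\rho}v_K=\big[\ip gv_m-\ip gv_\rho\big]-\lambda\ip gv_K
   \le2B\sqrt\lambda\,\|v\|_K .
\]
Choosing $v=h-f_\rho$ and using (\ref{eq:norms}), we obtain
\begin{equation}\label{eq:approx}
   \|h-f_\rho\|_\rho\le\|h-f_\rho\|_K\le2B\sqrt\lambda .
\end{equation}

\subsubsection{Hypothesis error estimate}

By the Cauchy--Schwarz inequality, (\ref{eq:key}) with $u=v=g$ and $t=0$, and
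(\ref{eq:gnorm}),
\[
   \|h\|_{\ell_1}^2\le\Big(\frac1m\sum_{i=1}^m|g(x_i)|\Big)^2\le\|g\|_m^2
   \le\|g\|_\rho^2+\sqrt\lambda\,\|g\|_\lambda\|g\|_K\le2B^2 .
\]
Therefore $\|h\|_{\ell_1}\le2B\le l_{k^*}$ for $k^*:=\lceil\exp(2B/c_0)\rceil$, and
Theorem \ref{thm:num} gives
\begin{equation}\label{eq:hyp}
   \cE_D(f)-\cE_D(h)\le\frac{4k^*(M+2B)^2}{k+2}.
\end{equation}

\subsubsection{Sample error estimate}

Put $R:=l_k+2B+2M$. Lemma \ref{lem:structure}, (\ref{eq:norms}) and
$\|h\|_{\ell_1}\le2B$ show that $\|f\pm h\|_K+2M\le R$. Together with
(\ref{eq:approx}), this gives
\[
   \|f-h\|_\lambda\le\|f-h\|_\rho+\sqrt\lambda\,\|f-h\|_K
   \le\varepsilon+2R\sqrt\lambda .
\]
Now apply (\ref{eq:key}) with $u=f-h$, $v=f+h$ and $t=-2$:
\begin{equation}\label{eq:sample}
   \mathcal S\le R\sqrt\lambda\,\big(\varepsilon+2R\sqrt\lambda\big)
   \le\tfrac12\varepsilon^2+\tfrac52R^2\lambda .
\end{equation}

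\subsubsection{Generalization error analysis}

Insert (\ref{eq:approx}), (\ref{eq:hyp}) and (\ref{eq:sample}) into
(\ref{eq:decomp}), use $2B\le R$, and move $\varepsilon^2/2$ to the left. The result
is $\varepsilon^2\le8k^*(M+2B)^2/(k+2)+7R^2\lambda$. By (\ref{eq:excess}) and the
choice of $\lambda$, for every $k\ge1$,
\begin{equation}\label{eq:explicit}
   \cE(f_{D,k})-\cE(f_\rho)\le\frac{8k^*(M+2B)^2}{k+2}
   +504\,c_s\,(l_k+2B+2M)^2\,m^{-\frac1{1+s}}\log^2\frac2\delta .
\end{equation}
Since $l_k=c_0\log(k+1)$ and $\log(k+1)\ge\log2$, this proves (\ref{eq:main}). If
$k\ge c_1m^{1/(1+s)}$, then $1/k\le c_1^{-1}m^{-1/(1+s)}$. As
$\max\{1,\log^2(2/\delta)\}\le\log^4(18/\delta)$, (\ref{eq:orig}) follows. This
proves Theorem \ref{thm:main}.\qed

\subsection{Proof of Theorem \ref{thm:key}}\label{sec:key}

We begin with the moment bound.

\begin{lemma}\label{lem:moment}
Let $\zeta_1,\dots,\zeta_m$ be independent, identically distributed, mean zero
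vectors in a separable Hilbert space, with $\|\zeta_1\|\le\gamma$ and
$mE\|\zeta_1\|^2\le\gamma^2$. Then $E\|\sum_i\zeta_i\|^p\le(p\gamma)^p$ for every
even integer $p\ge2$.
\end{lemma}

\begin{proof}
Expand
\[
   E\Big\|\sum_{i=1}^m\zeta_i\Big\|^p=\sum_{i_1,\dots,i_p=1}^m
   E\big[\ip{\zeta_{i_1}}{\zeta_{i_2}}\cdots\ip{\zeta_{i_{p-1}}}{\zeta_{i_p}}\big].
\]
Each tuple $(i_1,\dots,i_p)$ partitions the $p$ positions into blocks of equal
indices, of sizes $n_1,\dots,n_q$ say. If some block has size one, the product is
linear in a mean zero vector that is independent of the others, so the term vanishes.
Otherwise, since $E\|\zeta_1\|^n\le\gamma^n/m$ for $n\ge2$, the term is at most
$E\|\zeta_1\|^{n_1}\cdots E\|\zeta_1\|^{n_q}\le\gamma^p/m^q$. A partition with $q$
blocks arises from at most $m^q$ tuples, so it contributes at most $\gamma^p$. There
are at most $p^p$ partitions.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:key}.}
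The space $\HK$ is separable, since $K$ is continuous and $\mathcal X$ is compact.
Let $\{e_j\}_{j\ge1}$ be a finite or countable orthonormal basis of $\HK$ with
$L_Ke_j=\sigma_je_j$. The nonzero $\sigma_j$ are the numbers $\mu_1,\mu_2,\dots$. By
Parseval's identity and (\ref{eq:LK}),
\[
   \sum_{j\ge1}e_j(x)^2=K(x,x)\le1,\qquad\|e_j\|_\rho^2=\sigma_j,\qquad
   \Big\|\sum_{j\ge1}u_je_j\Big\|_\lambda^2=\sum_{j\ge1}(\sigma_j+\lambda)u_j^2 .
\]
Put $e_0:=y/M$, so that $\sum_{n\ge0}e_n(z)^2\le2$. In the Hilbert space of
square-summable arrays, define
\[
   \xi(z):=\bigg(\frac{e_j(x)\,e_n(z)}{\sqrt{\sigma_j+\lambda}}\bigg)_{j\ge1,\,n\ge0},
   \qquad\text{so that}\qquad
   \|\xi(z)\|^2\le2\sum_{j\ge1}\frac{e_j(x)^2}{\sigma_j+\lambda}.
\]
Thus $\|\xi\|^2\le2/\lambda$ and $E\|\xi\|^2\le2\mathcal N(\lambda)$. Let
$\zeta_i:=\xi(z_i)-E\xi$ and $\gamma:=m\sqrt\lambda/(2p)$. The hypothesis on
$\lambda$ gives
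\[
   \|\zeta_i\|^2\le\frac8\lambda\le\frac{(m\lambda)^2}{4p^2\lambda}=\gamma^2,\qquad
   mE\|\zeta_i\|^2\le2m\mathcal N(\lambda)\le\frac{m^2\lambda}{4p^2}=\gamma^2 .
\]
By Lemma \ref{lem:moment} and Markov's inequality, with confidence at least
$1-2^{-p}$,
\begin{equation}\label{eq:event}
   \Big\|\frac1m\sum_{i=1}^m\zeta_i\Big\|\le\frac{2p\gamma}m=\sqrt\lambda .
\end{equation}

Suppose (\ref{eq:event}) holds. Given $u=\sum_{j\ge1}u_je_j$,
$v=\sum_{n\ge1}v_ne_n$ and $t\in\mathbb R$, put $v_0:=Mt$ and
$W:=\big(\sqrt{\sigma_j+\lambda}\,u_jv_n\big)_{j\ge1,\,n\ge0}$. Then
\[
   \ip W{\xi(z)}=u(x)\big(v(x)+ty\big),\qquad
   \|W\|=\|u\|_\lambda\sqrt{\|v\|_K^2+M^2t^2}.
\]
The left side of (\ref{eq:key}) therefore equals
$|\ip W{\frac1m\sum_i\zeta_i}|$, which is at most
$\sqrt\lambda\,\|W\|\le\sqrt\lambda\,\|u\|_\lambda(\|v\|_K+M|t|)$. This proves
Theorem \ref{thm:key}.\qed

\end{document}
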